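# A SHARP FACTOR TWO FOR NONRANDOM VARIABLE BANDWIDTHS IN KERNEL ESTIMATION OF ANALYTIC REGRESSION CURVES

Claude

*Autonomous unpublished manuscript*

> Consider the model
> $$Y_i=g(i/n)+\varepsilon_i,\qquad i\in\mathbb Z,$$
> with i.i.d. errors, where $g$ is bounded and analytic in a symmetric, vertically convex complex domain. The kernel, and with it the order, may change with $n$, subject to a mild growth condition. We find the best constant in the maximal integrated mean squared error that nonrandom variable bandwidths can attain. The lower bound persists if an oracle who knows $g$ picks the bandwidth at each point from $n^{o(1)}$ candidates. For normal errors, one explicit sequence of kernels, used with the distance to the boundary of the domain as bandwidth, comes within a factor 2 of the minimax risk for all such domains. No kernel sequence and bandwidths of the above kind guarantee a smaller factor, and for global bandwidths the factor is unbounded. The upper bound is also attained by a local version of the Rice criterion.

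**1. Introduction.** Müller and Stadtmüller (1987) computed what is gained by varying the bandwidth of a kernel estimator of fixed order $k$. Their referee objected that a global bandwidth with a kernel of higher order may do better still. They concluded that the comparison calls for a theory in which the order changes with the sample size. We give such a theory for analytic curves, and use it to determine how far bandwidth variation can go.

The data are
$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i\in\mathbb Z,\tag{1.1}$$
with i.i.d. errors of mean 0 and variance $\sigma^2\in(0,\infty)$. The curve is estimated on a compact interval $I$ of length $|I|>0$. As in the paper cited, data outside $I$ are available, so that boundary effects play no role. The estimator is
$$\hat g(t,b):=\frac1{nb}\sum_iK_n\Big(\frac{t_i-t}{b}\Big)Y_i,\tag{1.2}$$
where $b$ may depend on $t$. Its mean squared error is $\mathrm{MSE}_g(t,b)$, and IMSE denotes the integral over $I$. With $V$ denoting total variation, we call a sequence of real kernels *regular* if
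$$\|K_n\|_1+V(K_n)+\|K_n\|_2^{-1}\le n^{o(1)}.\tag{1.3}$$
No moment, symmetry or support conditions are imposed. For example, polynomial kernels on $[-1,1]$ with integral 1 are regular if their degrees and sup-norms are $n^{o(1)}$.

A domain $D\ne\mathbb C$ is *admissible* if it contains, with each point $z$, the segment from $z$ to $\bar z$. Such a domain is simply connected, and $D\cap\mathbb R$ is an interval. Examples are strips about the real axis and bounded connected unions of discs with real centers, which arise from Taylor expansions at real points. Let $\mathscr A(D)$ be the class of Borel functions $g:\mathbb R\to[-1,1]$ whose restriction to $D\cap\mathbb R$ extends analytically to $D$ with modulus at most 1. We always assume $I\subset D$.

For real $t\in D$, let $R(t)$ be the distance from $t$ to $\mathbb C\setminus D$. Let $\rho(t)=\rho_D(t)$ be the conformal radius, i.e., $|h'(0)|$ for a conformal map $h$ of the unit disc $\mathbb D$ onto $D$ with $h(0)=t$. A *shape* is an admissible domain $\Delta\ni0$ with $\rho_\Delta(0)=1$. Put
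$$b_\Delta(t):=\sup\{b>0:\ t+b\Delta\subset D\},\qquad\sup\varnothing:=0,$$
and let $D_I$ be the component of $\{z:z+I\subset D\}$ which contains 0. Our results involve the rate $\kappa_n:=2\sigma^2\log n/(\pi^2n)$ and the constants
$$c_{\min}:=\int_I\frac{dt}{\rho(t)},\qquad c_{\rm loc}:=\inf_\Delta\int_I\frac{dt}{b_\Delta(t)},\qquad c_{\rm glob}:=\frac{|I|}{\rho_{D_I}(0)}.\tag{1.4}$$

For normal errors, the minimax IMSE on $\mathscr A(D)$ is asymptotic to $c_{\min}\kappa_n$ (Section 2). The main result is proved in Section 3: along a subsequence, every regular kernel sequence has a shape, and can only afford bandwidths for which the dilated shape fits into $D$. Consequently $c_{\rm loc}$ and $c_{\rm glob}$ are the best constants for nonrandom local and global bandwidths. In Section 4 we obtain
$$c_{\min}\le c_{\rm loc}\le\int_I\frac{dt}{R(t)}\le2c_{\min}.\tag{1.5}$$
The third term is attained for all $D$ by one kernel sequence, whose shape is the disc. No regular sequence guarantees a factor below 2, and every other shape has a worse guarantee. Even if the kernels are tailored to $D$ and $I$, nonrandom variable bandwidths are efficient only for strips and sectors, and they lose a factor tending to $\pi/2$ at a sharp peak. Section 5 treats selection from the data, and Section 6 discusses the scope of the bounds.

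For fixed order, the theory of local bandwidths was carried further by Fan, Hall, Martin and Patil (1996) and by Lepski, Mammen and Spokoiny (1997). Hall and Marron (1988) studied the choice of order for a global bandwidth. Devroye and Lugosi (2000) showed that the best bandwidth function for a positive kernel cannot be mimicked from the data, which is a limitation of a different kind.

Closest to our setting are the exact minimax constants for strips, due to Golubev, Levit and Tsybakov (1996) and Guerre and Tsybakov (1998); see Efromovich (1998) for adaptation and Ibragimov (2001) for rates in other domains. In a strip, however, there is no reason to vary the bandwidth. The benchmark $c_{\min}$ is the strip constant transplanted by a conformal map, and we claim no novelty for it. Transplanted sinc functions are standard in numerical analysis [Stenger (1993)], and Tadmor and Tanner (2002) scale mollifiers of growing order by the distance to a discontinuity. To our knowledge, the lower bound over kernel sequences and the resulting constants are new.

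**2. Auxiliary results.** We write $\Omega:=\frac12\log n$, $\Sigma:=\{u:|\operatorname{Im}u|<1\}$ and $\mathbb H:=\{w:\operatorname{Im}w>0\}$. The letter $C$ denotes constants.

The following classical facts can be found in Goluzin (1969). The conformal radius increases strictly with the domain. The univalent functions $h$ on $\mathbb D$ with $h(0)=0$, $h'(0)=1$ satisfy $|h''(0)|\le4$ and form a compact family under locally uniform convergence. If $h_m\to h$ and $h$ is univalent, each compact subset of $h(\mathbb D)$ lies in $h_m(\mathbb D)$ for large $m$.

For any open set $\Delta$,
$$t_m+b_m\Delta\subset D,\quad t_m\to t,\quad b_m\to b>0\qquad\text{imply}\qquad t+b\Delta\subset D,\tag{2.1}$$
because $(z-t)/b\in\Delta$ entails $(z-t_m)/b_m\in\Delta$ for large $m$. Hence $b_\Delta$ is upper semicontinuous, and the supremum is attained when it is positive. Also $b_\Delta\le\rho$ and $b_{\mathbb D}=R$.

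For $z_0=x_0+iy_0\in\mathbb H$ define the slit plane $P(z_0):=\mathbb C\setminus\{x_0+iy:|y|\ge y_0\}$. The first lemma is a known covering result [compare McGregor (1964)].

LEMMA 2.1. *For admissible $D$ we have $R\le\rho\le2R$ on $D\cap\mathbb R$. If $D=P(z_0)$, then $\rho(t)=2R(t)=2|z_0-t|$.*

PROOF. The function $h(z)=2z/(1-z^2)$ maps $\mathbb D$ conformally onto $P(i)$. At $t=h(x)$ the conformal radius is $(1-x^2)h'(x)=2(1+t^2)^{1/2}$. This proves the second assertion. For the first, note that $t+R(t)\mathbb D\subset D\subset P(z_0)$ for every $z_0\in\mathbb H\setminus D$, and that the infimum of $|z_0-t|$ over these points is $R(t)$. □

Let $D$ be admissible. By symmetry there is a conformal map $\varphi:D\to\Sigma$ which takes $D\cap\mathbb R$ increasingly onto $\mathbb R$ and a prescribed real point to 0. We call it a strip map and write $f=\varphi^{-1}$. For real $u$, the function $z\mapsto f(u+(4/\pi)\operatorname{artanh}z)$ maps $\mathbb D$ conformally onto $D$. Its first two derivatives at 0 give
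$$f'(u)=\frac\pi4\rho(f(u)),\qquad\Big|\frac{f''(u)}{f'(u)}\Big|\le\pi,\qquad e^{-\pi|u|}\le\frac{f'(u)}{f'(0)}\le e^{\pi|u|}.\tag{2.2}$$

For fixed $\lambda\in(0,1]$ and $1\le A\le\Omega$ let
$$S_{\lambda,A}(u):=e^{-Au^2}\,\frac{\sin(\lambda\Omega u)}{\pi u}.$$
If $m$ is continuous and $|m(u)|\le Ce^{\pi|u|}$, the substitution $v=\lambda\Omega u$ and dominated convergence yield
$$\int S_{\lambda,A}(u)^2m(u)\,du=\frac{\lambda\Omega}\pi\big(m(0)+o(1)\big).\tag{2.3}$$
For integrable $F$ of bounded variation we have
$$\Big|\frac1n\sum_iF(t_i)-\int F\Big|\le\frac{V(F)}n.\tag{2.4}$$
Since $V(K_n^2)\le2V(K_n)^2$, regular kernels therefore satisfy, uniformly in $t$ and $b\ge n^{-2/3}$,
$$\operatorname{var}\hat g(t,b)=(1+o(1))\frac{\sigma^2\|K_n\|_2^2}{nb}.\tag{2.5}$$

To a shape $\Delta$, with strip map normalized by $\varphi(0)=0$, we assign the kernels
$$K_n^\Delta(x):=\varphi'(x)\,S_{1,1}(\varphi(x)),\qquad x\in\Delta\cap\mathbb R,\tag{2.6}$$
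extended by 0 elsewhere. The *disc kernels* $K_n^{\mathbb D}$ are even, have support $[-1,1]$, and correspond to $\varphi(x)=(4/\pi)\operatorname{artanh}x$.

LEMMA 2.2. *Uniformly in the shape $\Delta$, the $L^1$-norm, total variation and Lipschitz constant of $K_n^\Delta$ are $O(\Omega^2)$, and $\|K_n^\Delta\|_2^2\sim4\Omega/\pi^2$. In particular, these kernels are regular. If they are used in (1.2), then*
$$\mathrm{MSE}_g(t,b)=(1+o(1))\,\kappa_n/b,$$
*uniformly in $\Delta$, $D$, $g\in\mathscr A(D)$, $t$, and $b$ in a compact subset of $(0,\infty)$, provided that $t+b\Delta\subset D$.*

PROOF. Write $S=S_{1,1}$ and $k(u):=K_n^\Delta(f(u))=S(u)/f'(u)$. By (2.2), $f'(0)=\pi/4$ and
$$|k(u)|+|k'(u)|\le C\Omega^2(1+|u|)e^{\pi|u|-u^2}.$$
The four quantities in the first assertion are $\int|S|$, $\int|k'|$, $\sup|k'|/f'$ and $\int S^2/f'$. The assertion follows from (2.2) and (2.3).

The function $H(u):=g(t+bf(u))$ is analytic and bounded by 1 on $\Sigma$, so $|H'|\le1$ on $\mathbb R$. By (2.4),
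$$E\hat g(t,b)=\int S(u)H(u)\,du+O(\Omega^2/n).$$
Move the path of integration to $\operatorname{Im}u=-y$, where $\frac12<y<1$, and split the sine into two exponentials. Then move the term containing $e^{i\Omega u}$ to $\operatorname{Im}u=y$. This produces the residue $H(0)$, and both remaining integrals are at most $Ce^{-\Omega y}$ in modulus. Letting $y\uparrow1$ shows that the bias is $O(n^{-1/2})$. Its square is $o(\kappa_n)$, and (2.5) completes the proof. □

LEMMA 2.3. *If the errors are normal and $D$ is admissible, the minimax IMSE on $\mathscr A(D)$ over all estimators is $(c_{\min}+o(1))\kappa_n$.*

PROOF. For the upper bound, apply Lemma 2.2 at each $t$ with the shape $(D-t)/\rho(t)$ and $b=\rho(t)$. Here the kernel itself changes with $t$.

For the lower bound, fix $\lambda\in(0,1)$ and a strip map $\varphi$ of $D$. Let $N:=\lceil\Omega^2\rceil$ and $s_j(u):=\sin(\lambda\Omega u-\pi j)/(\lambda\Omega u-\pi j)$. Put
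$$g_\theta:=e^{-\varphi^2}\sum_{|j|\le N}\theta_js_j(\varphi)$$
on $D\cap\mathbb R$, and $g_\theta:=0$ elsewhere. Let the $\theta_j$ be independent with density $\alpha^{-1}\cos^2(\pi x/(2\alpha))$ on $[-\alpha,\alpha]$, where $\alpha:=n^{-\lambda/2}/(e(2N+1))$. Since $|s_j|\le n^{\lambda/2}$ on $\Sigma$, we have $g_\theta\in\mathscr A(D)$.

Fix $t\in I$ and put $u_0:=\varphi(t)$, $v_j:=s_j(u_0)$. The van Trees inequality in the direction $v=(v_j)_{|j|\le N}$ [Gill and Levit (1995)] bounds the Bayes risk at $t$ from below by
$$\frac{g_v(t)^2}{\sigma^{-2}\sum_ig_v(t_i)^2+\pi^2|v|^2/\alpha^2}.\tag{2.7}$$
The $s_j$ are orthogonal with squared norm $\pi/(\lambda\Omega)$. By the sampling theorem, $\sum_{j\in\mathbb Z}v_js_j(u)=s_0(u-u_0)$ and $\sum_{j\in\mathbb Z}v_j^2=1$. Moreover $\sum_{|j|>N}v_j^2\to0$. Since $e^{-2u^2}f'(u)$ is bounded and continuous, it follows that
$$g_v(t)\to e^{-u_0^2},\qquad\int g_v^2\sim\frac\pi{\lambda\Omega}e^{-2u_0^2}f'(u_0).$$
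The variation of $g_v^2$ is bounded by a power of $\Omega$, and $\alpha^{-2}=o(n/\Omega)$. By (2.2) and (2.4), expression (2.7) is asymptotic to $\lambda\kappa_n/\rho(t)$. Apply Fatou's lemma and let $\lambda\uparrow1$. □

**3. Asymptotic lower bounds for kernel estimators with local bandwidths.** The optimal bandwidths of Müller and Stadtmüller depend on the unknown curve, and a lower bound should allow for such dependence. A *candidate system* consists, for each $n$, of nonrandom measurable functions
$$b_{n,l}:I\to[n^{-1/2},\infty),\qquad1\le l\le N_n,\quad N_n\le n^{o(1)}.$$
It may depend on $D$ and on the kernels, but not on $g$. An oracle who knows $g$ attains
$$O_n(g):=\int_I\min_l\mathrm{MSE}_g(t,b_{n,l}(t))\,dt.$$
The case $N_n=1$ is that of an arbitrary bandwidth function. Another example is a geometric grid on $[n^{-1/2},n]$ with ratio $1+(\log n)^{-p}$, for any fixed $p>0$. If the candidates are constants, we also define the risk of the global oracle,
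$$O_n^{\rm glob}(g):=\min_l\int_I\mathrm{MSE}_g(t,b_{n,l})\,dt.$$

The bounds will hold for almost all curves under a distribution $\Pi_D$ on $\mathscr A(D)$, defined in (3.8), which depends only on $D$.

THEOREM 3.1. *Let $(K_n)$ be regular. Every infinite set of sample sizes has an infinite subset $\mathscr N$ for which there is a shape $\Delta$ with the following property. For every admissible $D$, every $I\subset D$ and every candidate system, $\Pi_D$-almost every $g$ satisfies*
$$\liminf_{n\in\mathscr N}\ \kappa_n^{-1}\min_l\mathrm{MSE}_g(t,b_{n,l}(t))\ge\frac1{b_\Delta(t)}\quad\text{for almost all }t\in I.\tag{3.1}$$
*If the candidates are constants, $\Pi_D$-almost every $g$ also satisfies*
$$\liminf_{n\in\mathscr N}\ \kappa_n^{-1}O_n^{\rm glob}(g)\ge c_{\rm glob}.\tag{3.2}$$

REMARKS. (i) The shape depends on the kernels only, and not on $D$. This is essential in Section 4.

(ii) The curve $g$ does not change with $n$.

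The proof is based on the error which the kernel commits on the functions $x\mapsto1/(w-x)$, namely
$$C_n(w):=\int\frac{K_n(x)}{w-x}\,dx-\frac1w,\qquad w\notin\mathbb R.$$

LEMMA 3.1. *Let real kernels $K_n$ with $\|K_n\|_2^2\le4\Omega/\pi^2$ be given for infinitely many $n$. Then there are an infinite set $\mathscr N$ of these $n$ and an admissible domain $\Delta'\ni0$ with $\rho_{\Delta'}(0)\ge1$ for which the following holds. Let $D$ be admissible, $t\in D\cap\mathbb R$, and let $b_n\to b\in(0,\infty)$ along an infinite subset of $\mathscr N$. Suppose that along this subset, for each $w$ in a dense subset of $\mathbb H\setminus D$,*
$$\sup_{0\le y\le1}\Big|C_n\Big(\frac{w+iy-t}{b_n}\Big)\Big|\le n^{-1/2+o(1)}.\tag{3.3}$$
*Then $t+b\Delta'\subset D$.*

PROOF. *Step 1: A subharmonic limit.* By the Cauchy–Schwarz inequality,
$$\int\frac{|K_n(x)|}{|w-x|}\,dx\le C\Big(\frac\Omega{|\operatorname{Im}w|}\Big)^{1/2}.\tag{3.4}$$
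Hence the functions $v_n:=\max(\Omega^{-1}\log|C_n|,-1)$ are subharmonic on $\mathbb H$ and satisfy $-1\le v_n\le o(1)$ locally uniformly.

A locally uniformly bounded sequence of subharmonic functions has a subsequence which converges in $L^1_{\rm loc}$ to a subharmonic function $v$, and along it
$$\limsup_n\ \sup_Qv_n\le\sup_Qv\qquad\text{for every compact }Q\tag{3.5}$$
[Hörmander (1983), Theorem 4.1.9]. Let $\mathscr N$ index such a subsequence. Then $-1\le v\le0$. Define
$$E:=\{w\in\mathbb H:\ v(w+iy)=-1\text{ for all }y\ge0\}.$$

*Step 2: Smallness on segments passes to the limit.* Let $(s_m)$ be either a subsequence of $(v_n)_{n\in\mathscr N}$ or the constant sequence $v$. We claim that for $r>0$ and $w_m\to w\in\mathbb H$,
$$\sup_{0\le y\le r}s_m(w_m+iy)\to-1\qquad\text{implies}\qquad v(w)=-1.\tag{3.6}$$
We may assume $r<\frac12\operatorname{Im}w$. Let $\omega(z)$ be the harmonic measure of the slit $[0,ir)$ in the disc $|z|<r$ with that slit removed, and put $\omega=1$ on the slit. Then $\omega$ is continuous at 0. The maximum principle gives $s_m(w_m+z)\le-\omega(z)+o(1)$ uniformly in $|z|<r$. Average over $|z|<\delta$ and let $m\to\infty$. By the submean inequality, $v(w)$ is at most the average of $-\omega$ over $|z|<\delta$. Letting $\delta\downarrow0$ proves (3.6).

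With $s_m=v$, (3.6) shows that $E$ is closed in $\mathbb H$. Now assume (3.3). Since $n^{-1/2}=e^{-\Omega}$, (3.6) yields $v((w+iy-t)/b)=-1$ for $0\le y<1$ and $w$ in the dense set. A second application, with $s_m=v$, yields $v((w-t)/b)=-1$ for every $w\in\mathbb H\setminus D$. This set is stable under upward shifts, so
$$(w-t)/b\in E\qquad\text{for all }w\in\mathbb H\setminus D.\tag{3.7}$$
If $E$ is empty, (3.3) therefore never holds and we may take $\Delta'=\mathbb D$. Assume from now on that $E\ne\varnothing$.

*Step 3: The variance bound keeps $E$ away from the origin.* For $\delta>0$, remove from $\mathbb C$ the points of $E$ with imaginary part at least $\delta$, together with their conjugates. What remains is an admissible domain $U=U_\delta\supset\mathbb R$. We show that $\rho_U(0)\ge1$.

Let $\varphi$ be the strip map of $U$ with $\varphi(0)=0$, and $f=\varphi^{-1}$. On $U\cap\mathbb H$ the function $v+\operatorname{Im}\varphi$ is subharmonic and bounded. Its upper limit is at most 0 at real boundary points, where $\operatorname{Im}\varphi\to0$. The same holds at boundary points in $E$, by upper semicontinuity of $v$. The maximum principle for bounded subharmonic functions permits the single exceptional point $\infty$ [Ransford (1995), Theorem 3.6.9]. Thus $v\le-\operatorname{Im}\varphi$ on $U\cap\mathbb H$.

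Fix $a\in(0,\frac12)$ and put $\lambda:=1-2a$, $T:=a^{-1/2}$ and $F_n:=S_{\lambda,a\Omega}\circ\varphi$. Let $\Gamma$ be the image under $f$ of the positively oriented boundary of the rectangle $|\operatorname{Re}u|\le T$, $|\operatorname{Im}u|\le\frac12$. It meets $\mathbb R$ only at $f(\pm T)$, and does so at right angles. Hence the bound (3.4) is integrable along $\Gamma$. Cauchy's formula and Fubini's theorem give
$$\int_{f(-T)}^{f(T)}K_n(x)F_n(x)\,dx-F_n(0)=\frac1{2\pi i}\int_\Gamma F_n(w)C_n(w)\,dw.$$

On the images of the horizontal sides, $|F_n|\le e^{\Omega(1/2-3a/4)}$. There we also have $|C_n|\le e^{\Omega(-1/2+o(1))}$, by (3.5), the bound $v\le-\operatorname{Im}\varphi$, and $|C_n(\bar w)|=|C_n(w)|$. On the images of the vertical sides, $|F_n|\le e^{-\Omega/2}$, and the integral of $|C_n|$ is $O(\Omega^{1/2})$ by (3.4). So the contour integral tends to 0.

Now $F_n(0)=\lambda\Omega/\pi$, while $\int F_n^2\sim\lambda\Omega\rho_U(0)/4$ by (2.2) and (2.3). The Cauchy–Schwarz inequality gives
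$$\Big(\frac{\lambda\Omega}\pi\Big)^2\le(1+o(1))\,\frac{4\Omega}{\pi^2}\cdot\frac{\lambda\Omega\rho_U(0)}4.$$
Hence $\rho_U(0)\ge\lambda$, and we let $a\downarrow0$.

*Step 4: The domain $\Delta'$.* Let $h_m$ map $\mathbb D$ conformally onto $U_{1/m}$, with $h_m(0)=0$ and $h_m'(0)>0$. Then $1\le h_m'(0)\le h_1'(0)$. A subsequence converges to a univalent $h$ with $h'(0)\ge1$. The open set $h(\mathbb D)$ omits $E$ and its mirror image, and hence the closure $X$ of their union.

Let $\Delta'$ be the component of $\mathbb C\setminus X$ containing 0. It is admissible, because $X$ is symmetric and stable under vertical shifts away from the real axis. It contains $h(\mathbb D)$, so $\rho_{\Delta'}(0)\ge1$. By (3.7) and symmetry, $t+b\Delta'$ contains no nonreal point of $\mathbb C\setminus D$. Such points are dense in $\mathbb C\setminus D$, and $t+b\Delta'$ is open. Thus $t+b\Delta'\subset D$. □

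PROOF OF THEOREM 3.1. Replacing $K_n$ by $K_n(\cdot/\gamma_n)/\gamma_n$ and $b$ by $b/\gamma_n$ leaves (1.2) unchanged. By (1.3), a factor $\gamma_n=n^{o(1)}$ achieves $\|K_n\|_2^2=4\Omega/\pi^2$. The kernels remain regular, and all candidates eventually exceed $n^{-2/3}$. By (2.5), the variance is now $(1+o(1))\kappa_n/b$.

Take $\mathscr N$ and $\Delta'$ from Lemma 3.1, and thin $\mathscr N$ so that $\sum_{n\in\mathscr N}1/\log n<\infty$. Put $\Delta:=\Delta'/\rho_{\Delta'}(0)$. Then $t+b\Delta'\subset D$ implies $b\le b_\Delta(t)$.

To define $\Pi_D$, let $(w_m)_{m\ge1}$ be dense in $\mathbb H\setminus D$. The relation
$$z=w_m+\frac i2+\frac i4\Big(\zeta+\frac1\zeta\Big)$$
defines a conformal map $\zeta=\zeta_m(z)$ of the complement of the segment $[w_m,w_m+i]$ in the sphere onto $\mathbb D$. On $\mathbb R$ we have $|\zeta_m|\le q_m$ for some $q_m<1$. The segment and its mirror image lie outside $D$. By reflection, the functions $\operatorname{Re}\zeta_m^j$ and $\operatorname{Im}\zeta_m^j$ on $\mathbb R$ therefore belong to $\mathscr A(D)$. Let $\Pi_D$ be the law of
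$$g=\sum_{m,j\ge1}2^{-m-2}j^{-2}\big(\xi_{mj}\operatorname{Re}\zeta_m^j+\xi'_{mj}\operatorname{Im}\zeta_m^j\big),\tag{3.8}$$
where all $\xi_{mj},\xi'_{mj}$ are independent and uniform on $[-1,1]$. The weights sum to $\pi^2/12<1$, so $g\in\mathscr A(D)$.

We first exclude accidental cancellation in the bias. For $b=b_{n,l}(t)$ let
$$\beta(G)=\beta_{n,l,t}(G):=\frac1{nb}\sum_iK_n\Big(\frac{t_i-t}b\Big)G(t_i)-G(t).$$
By (1.3) and (2.4), $|\beta(G)|\le n^{o(1)}\sup_{\mathbb R}|G|$. The bias $\beta(g)$ is a linear form in the variables $\xi_{mj},\xi'_{mj}$. Let $\mu_{n,l,t}$ be the largest modulus of its coefficients. Conditioning on all variables except one with such a coefficient gives
$$\Pi_D\big(|\beta(g)|<\delta\mu_{n,l,t}\big)\le\delta.$$
Take $\delta=1/(N_n\log n)$ and sum over $l$ and $n\in\mathscr N$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $g$ satisfies, for almost every $t$,
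$$\mu_{n,l,t}\le N_n(\log n)\,|\beta_{n,l,t}(g)|\quad\text{for all }l\text{ and all large }n\in\mathscr N.\tag{3.9}$$

Fix such $g$ and $t$. Suppose that, along an infinite subset of $\mathscr N$, candidates $b_n=b_{n,l(n)}(t)$ converge to some $b\in(0,\infty]$. We claim that
$$|\beta_{n,l(n),t}(g)|\le n^{-1/2+o(1)}\qquad\text{implies}\qquad b<\infty\ \text{ and }\ t+b\Delta'\subset D.\tag{3.10}$$
By (3.9), the hypothesis gives, uniformly in $m$ and $j$,
$$|\beta(\zeta_m^j)|\le n^{o(1)}\min\big(2^mj^2n^{-1/2},\,q_m^j\big).$$
For $w=w_m+iy$ with $0\le y\le1$, the generating function of the Chebyshev polynomials $U_j$ of the second kind yields
$$\frac1{w-x}=4i\sum_{j\ge1}U_{j-1}(2y-1)\,\zeta_m(x)^j,\qquad|U_{j-1}(2y-1)|\le j.$$
Split the sum at $j=(\log n)^2$. For each $m$ we obtain $|\beta(1/(w-\cdot))|\le n^{-1/2+o(1)}$, uniformly in $y$. By (2.4), this bias differs from $b_n^{-1}C_n((w-t)/b_n)$ by at most $n^{-1+o(1)}$. Hence
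$$\sup_{0\le y\le1}\frac1{b_n}\Big|C_n\Big(\frac{w_m+iy-t}{b_n}\Big)\Big|\le n^{-1/2+o(1)}.\tag{3.11}$$

If $b<\infty$, Lemma 3.1 proves the claim. If $b=\infty$, fix $B>\rho(t)$ and dilate the kernels by $\gamma_n=b_n/B$, so that the bandwidth becomes $B$. This leaves the left side of (3.11) unchanged and eventually decreases $\|K_n\|_2$. Lemma 3.1, applied to the dilated kernels, gives $\rho(t)\ge B$. This contradiction proves (3.10).

Suppose that the left side of (3.1) equals $c<\infty$. Choose a subsequence which realizes it and along which the minimizing bandwidths converge to some $b\in[0,\infty]$. The variance gives $c\ge1/b$, so $b>0$. The squared bias is $O(\kappa_n)$, so (3.10) gives $b\le b_\Delta(t)$. This proves (3.1).

For (3.2), choose in the same way minimizing constants $b_n\to b$ with $\kappa_n^{-1}\mathrm{IMSE}\to c<\infty$. Then $c\ge|I|/b$. The set of $t$ at which the squared bias exceeds $\kappa_n\log n$ has measure $O(1/\log n)$, which is summable over $\mathscr N$. Hence (3.10) applies at almost every $t$. By (2.1), $t+b\Delta'\subset D$ for all $t\in I$. Thus $b\Delta'\subset D_I$ and $b\le\rho_{D_I}(0)$. □

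The best constants now follow.

THEOREM 3.2. *Let $D\supset I$ be admissible. For all regular kernels and all candidate systems,*
$$\liminf_{n\to\infty}\kappa_n^{-1}\sup_{g\in\mathscr A(D)}O_n(g)\ge c_{\rm loc}.$$
*For each $\eta>0$, some regular kernels with a single bandwidth function have maximal IMSE at most $(c_{\rm loc}+\eta)\kappa_n$ for large $n$. For constant bandwidths, both assertions hold with $O_n^{\rm glob}$ and $c_{\rm glob}$.*

PROOF. For the lower bounds, apply Theorem 3.1 to a subsequence which realizes the lower limit, and use Fatou's lemma in the local case.

For the upper bound, let $\Delta$ be a shape. Its intersection with the square $|\operatorname{Re}z|,|\operatorname{Im}z|<m$ is admissible and has conformal radius $r_m\uparrow1$ at 0. Dividing it by $r_m$ gives a bounded shape $\Delta_m$ with
$$b_{\Delta_m}\ge\max(r_mb_\Delta,\ d_mR)\tag{3.12}$$
for some $d_m>0$ which does not depend on $D$. Apply Lemma 2.2 with this shape and the bandwidth $b_{\Delta_m}(t)$. In the global case use $b=\rho_{D_I}(0)$ and the shape $D_I/b$. □

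**4. The efficiency of bandwidth variation.** We first ask what one kernel sequence can guarantee when only the bandwidth is adjusted to the problem.

THEOREM 4.1. (i) *For every admissible $D\supset I$, the disc kernels with bandwidth $R(t)$ satisfy*
$$\lim_{n\to\infty}\kappa_n^{-1}\sup_{g\in\mathscr A(D)}\mathrm{IMSE}=\int_I\frac{dt}{R(t)}\le2c_{\min}.$$

(ii) *Let $(K_n)$ be any regular sequence. For every $I$ there is a slit plane $D=P(z_0)$ such that, for every candidate system and $\Pi_D$-almost every $g$,*
$$\limsup_{n\to\infty}\kappa_n^{-1}O_n(g)\ge2c_{\min}.\tag{4.1}$$
*The same holds for the fixed domain $D=P(i)$ and a suitable interval $I$. If Theorem 3.1 holds for $(K_n)$ with a shape other than $\mathbb D$, the choices can be made so that (4.1) is strict.*

REMARKS. (i) By Lemma 2.3, the factor 2 is relative to the minimax risk over all estimators when the errors are normal.

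(ii) For fixed order $k$, the optimal local bandwidth is proportional to $|g^{(k)}(t)|^{-2/(2k+1)}$. By the Cauchy–Hadamard formula, the formal limit of this rule as $k\to\infty$ is a bandwidth proportional to the radius of convergence at $t$. Part (i) supplies kernels for which this works, since $R(t)$ is the radius of convergence guaranteed on $\mathscr A(D)$.

We need a form of a classical theorem on the covering of segments [see Goluzin (1969), Chapter IV]. The short length–area proof is included because the case of equality matters.

LEMMA 4.1. *Every shape $\Delta\ne\mathbb D$ contains a segment $[0,z]$ with $|z|>1$.*

PROOF. Suppose not. Let $r(\theta)\le1$ be the distance at which the ray from 0 in direction $\theta$ first leaves $\Delta$. Let $\psi:\Delta\to\mathbb D$ be conformal with $\psi(0)=0$ and $\psi'(0)=1$. Take $\delta$ small and put $L:=\log(1/\delta)$.

Between the radii $\delta$ and $r(\theta)$, the function $\log|\psi|$ increases by $L+O(\delta)$. By the Cauchy–Schwarz inequality,
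$$\frac{(L+O(\delta))^2}{L+\log r(\theta)}\le\int_\delta^{r(\theta)}\Big|\frac{\psi'}\psi(se^{i\theta})\Big|^2s\,ds.$$
Since $\psi$ is univalent, the integral of the right side over $\theta$ is at most the area integral of $|w|^{-2}$ over $\delta(1-C\delta)<|w|<1$. This equals $2\pi L+O(\delta)$. Therefore
$$\int_0^{2\pi}\frac{d\theta}{L+\log r(\theta)}\le\frac{2\pi}L+O(\delta).$$
Using $1/(L+x)\ge1/L-x/L^2$ and letting $\delta\downarrow0$, we find $\int\log r(\theta)\,d\theta\ge0$. Hence $r=1$ almost everywhere, and the closed set $\mathbb C\setminus\Delta$ contains the unit circle. Thus $\Delta\subset\mathbb D$. The conformal radii agree, so $\Delta=\mathbb D$, a contradiction. □

PROOF OF THEOREM 4.1. Part (i) follows from Lemmas 2.1 and 2.2.

For (ii), take $\Delta$ from Theorem 3.1. By Fatou's lemma, the left side of (4.1) is at least $\int_Idt/b_\Delta(t)$. If $\Delta=\mathbb D$, this equals $2c_{\min}$ for every slit plane and every $I$, by Lemma 2.1.

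Otherwise, use Lemma 4.1 and the fact that $\Delta$ is open and symmetric. There are $s>1$ and an open interval $\Theta\subset(0,\pi)$ such that $[0,se^{i\theta}]\subset\Delta$ for all $\theta\in\Theta$. We arrange that $\arg(z_0-t)\in\Theta$ for all $t\in I$. For given $I$, this is done by taking $z_0$ far away in a direction from $\Theta$. For $z_0=i$, it is done by the choice of $I$, since $\arg(i-t)$ runs through $(0,\pi)$. Then $t+b\Delta\subset P(z_0)$ forces
$$bs<|z_0-t|=\rho(t)/2.$$
Hence $\int_Idt/b_\Delta(t)\ge2s\,c_{\min}$. □

If the kernels are designed for the given $D$ and $I$, the relevant constant is $c_{\rm loc}$. A loss remains in all but two kinds of domains.

THEOREM 4.2. (i) *For admissible $D\supset I$, we have $c_{\rm loc}=c_{\min}$ if and only if $D$ is a horizontal strip or a sector with real vertex (possibly a half-plane).*

(ii) *Let $I=[-1,1]$ and $D=P(iy)$. As $y\downarrow0$,*
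$$c_{\min}\sim\log\frac1y,\qquad c_{\rm loc}\sim\frac\pi2\log\frac1y,\qquad c_{\rm glob}\sim\frac\pi{2y}.$$

REMARK. The class in (ii) describes a peak of width $y$ at the origin. It contains, for instance, the curve $y/(y+\sqrt{t^2+y^2})$.

PROOF. (i) For strips and sectors, the shape $(D-t)/\rho(t)$ does not depend on $t$, and for this shape $b_\Delta=\rho$.

Conversely, let $\int_Idt/b_{\Delta_m}(t)\to c_{\min}$. Since $b_{\Delta_m}\le\rho$, we may pass to a subsequence along which $b_{\Delta_m}\to\rho$ almost everywhere. We may also assume that the normalized conformal maps of $\mathbb D$ onto $\Delta_m$ converge to some $h$. Then $t+\rho(t)h(\mathbb D)\subset D$ for almost all $t\in I$. Equality holds because the conformal radii at $t$ agree.

The group of maps $z\mapsto az+c$ with $a>0$, $c\in\mathbb R$ which preserve $D$ is therefore uncountable. It is closed, by (2.1) applied to the maps and their inverses. Being a closed uncountable subgroup of a Lie group, it contains a one-parameter subgroup. This consists either of the real translations or of the dilations about a real point. Accordingly, $D$ is a strip or a sector.

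(ii) By Lemma 2.1, $c_{\min}=\operatorname{arsinh}(1/y)$. The domain $D_I/y$ is the complement of $\{|\operatorname{Re}z|\le1/y,\ |\operatorname{Im}z|\ge1\}$, and it decreases to $\Sigma$. By compactness of the univalent functions, its conformal radius at 0 tends to $4/\pi$. This gives the formula for $c_{\rm glob}$.

The vertical strip $\Delta=\{|\operatorname{Re}z|<\pi/4\}$ is a shape with $b_\Delta(t)\ge4|t|/\pi$. Since $R\ge y$, (3.12) gives $c_{\rm loc}\le(\pi/(2r_m))\log(1/y)+O(1)$ for each $m$.

For the reverse inequality, fix $\eta>0$. We claim that there is an $M$ such that, for all shapes $\Delta$ and all $t\ge My$,
$$\frac t{b_\Delta(t)}+\frac t{b_\Delta(-t)}\ge\frac\pi2-\eta.\tag{4.2}$$
If not, there is a sequence of counterexamples with $y/t\to0$. Denote the two summands by $a$ and $a'$. The shape omits the points $-a+iv$ with $|v|\ge ay/t$ and the points $a'+iv$ with $|v|\ge a'y/t$. Pass to a subsequence along which $a$, $a'$ and the normalized conformal maps onto the shapes converge. The limit map has derivative 1 at 0, and its image lies in a vertical strip of width at most $\pi/2-\eta$. The conformal radius of such a strip is everywhere at most $1-2\eta/\pi$, a contradiction.

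Integrating (4.2) with respect to $dt/t$ over $[My,1]$ and letting $\eta\downarrow0$ completes the proof. □

**5. A specific procedure for local bandwidth selection.** The bandwidth $R(t)$ depends on $D$. We now show that the bound of Theorem 4.1(i) can be reached without knowing $D$ or $\sigma$. The method applies the criterion of Rice (1984) on short intervals, with the disc kernels $K_n=K_n^{\mathbb D}$.

*Step 1.* Let $\hat\sigma^2$ be half the average of $(Y_{i+1}-Y_i)^2$ over neighboring design points in $I$.

*Step 2.* Put $M:=\lceil\log\log n\rceil$ and divide $I$ into intervals $I_1,\dots,I_M$ of equal length.

*Step 3.* For each $p$, let $\hat b_p$ be the smallest minimizer over $b\in\{j/M:1\le j\le M^2\}$ of
$$\mathrm{Cr}_p(b):=\sum_{t_i\in I_p}\Big[(Y_i-\hat g(t_i,b))^2+\frac{2\hat\sigma^2K_n(0)}{nb}\Big].$$

*Step 4.* For $t\in I_p$, use the estimate $\tilde g(t):=\hat g(t,\hat b_p)$.

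THEOREM 5.1. *Assume $E\varepsilon_1^4<\infty$. For every admissible $D\supset I$,*
$$\limsup_{n\to\infty}\kappa_n^{-1}\sup_{g\in\mathscr A(D)}E\int_I(\tilde g-g)^2\le\int_I\frac{dt}{R(t)}\le2c_{\min}.$$

PROOF. The argument is the usual one for unbiased risk criteria. All bounds are uniform in $g$, $p$ and the grid values $b$. By Cauchy's estimate, $|g'|\le C$ on $I$, and hence $E|\hat\sigma^2-\sigma^2|=O(n^{-1/2})$.

Fix $p$. Inner products and Euclidean norms refer to the design points in $I_p$. At these points write the error $e_b:=\hat g(\cdot,b)-g$ as $B_b+A_b\varepsilon$, where $B_b$ is the bias vector and $A_b$ the matrix of weights. Put $L_b:=|e_b|^2$ and $\tau_b:=\sum_{t_i\in I_p}(A_b)_{ii}$. Then
$$\mathrm{Cr}_p(b)=|\varepsilon|^2+L_b-2\langle\varepsilon,B_b\rangle-2\big(\langle\varepsilon,A_b\varepsilon\rangle-\hat\sigma^2\tau_b\big).$$
There are $O(n/M)$ rows, and $b\ge1/M$. By (2.5) and Lemma 2.2, the squared entries of $A_b$ sum to $O(\Omega)$. Also $\tau_b=O(\Omega)$, because $K_n(0)=4\Omega/\pi^2$. The quadratic form $\langle\varepsilon,A_b\varepsilon\rangle$ thus has mean $\sigma^2\tau_b$ and variance $O(\Omega)$.

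With $0/0:=0$, define
$$X:=\max_b\frac{|\langle\varepsilon,B_b\rangle|}{|B_b|},\qquad W:=\max_b|A_b\varepsilon|,\qquad Q:=\max_b\big|\langle\varepsilon,A_b\varepsilon\rangle-\hat\sigma^2\tau_b\big|.$$
Summing second moments over the $M^2$ bandwidths gives $EX^2\le CM^2$, $EW^2\le CM^2\Omega$ and $EQ\le CM\Omega^{1/2}$. Since $|B_b|\le L_b^{1/2}+W$,
$$\big|\mathrm{Cr}_p(b)-|\varepsilon|^2-L_b\big|\le L_b/M+MX^2+2XW+2Q.\tag{5.1}$$

Next put $\Lambda_b:=n\int_{I_p}e_b^2$. By (2.4), for large $n$,
$$|L_b-\Lambda_b|\le\frac2{|I_p|}\int_{I_p}e_b^2+6\int_{I_p}|e_be_b'|\le\frac{\Lambda_b}M+\frac{CM}n\int_{I_p}(e_b')^2.\tag{5.2}$$
The compact support and the Lipschitz bound of $K_n$ give $E\,e_b'(t)^2\le CM^2\Omega^4$. So the maximum over $b$ of the last term in (5.2) has expectation $o(1)$.

Combining (5.1) and (5.2), we obtain a random variable $Z$ with $EZ\le CM^3\Omega^{1/2}$ such that, for all grid values $b$,
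$$\big|\mathrm{Cr}_p(b)-|\varepsilon|^2-\Lambda_b\big|\le3\Lambda_b/M+Z.$$
Since $\hat b_p$ minimizes the criterion, every fixed grid value $b$ satisfies
$$E\Lambda_{\hat b_p}\le(1+C/M)E\Lambda_b+CM^3\Omega^{1/2}.$$

Choose for $b$ the largest grid value not exceeding $\inf_{I_p}R$. The resulting step function tends to $R$ uniformly on $I$, and Lemma 2.2 applies to it. Sum over $p$ and divide by $n$. The remainder is $O(M^4\Omega^{1/2}/n)=o(\kappa_n)$. □

**6. Discussion.** On the classes $\mathscr A(D)$, the objection recorded by Müller and Stadtmüller can now be answered. Raising the order is no substitute for varying the bandwidth: with the kernels optimized on both sides, $c_{\rm loc}/c_{\rm glob}\sim y\log(1/y)$ for a peak of width $y$. Once the bandwidth does vary, no estimator can gain more than a further factor 2 in maximal risk under normal errors. The proof of Lemma 2.3 shows that this last factor is recovered by letting the shape of the kernel vary with $t$ as well.

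The lower bounds cover nonrandom bandwidths chosen, with knowledge of $g$, from $n^{o(1)}$ candidates. By conditioning, they also cover selection among these candidates from an independent sample. They do not cover bandwidths which depend on the same errors as the estimate, so Theorem 5.1 is an upper bound only. Nor do they cover an oracle choosing from a continuum, who could use exact zeros of the bias.

For kernels tailored to $D$ and $I$, the supremum of $c_{\rm loc}/c_{\min}$ lies between $\pi/2$ and 2, by (1.5) and Theorem 4.2. We have not determined its value. Finally, all approximations are on the scale of $\log n$, and we make no claim about small samples.
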